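# Below the Surface: How Many Gradients Does It Take to Find an Anchor?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear text classifier, the shortest anchor of a document is found by sorting its words by weight. Lopardo, Precioso and Garreau (2023) conjectured that sorting by the gradient predicts the anchor of any differentiable classifier. We determine how far this idea can go for infinitely wide random ReLU networks with $L$ hidden layers and documents of $d\to\infty$ words. The gradient rule recovers a vanishing fraction of the shortest anchor, and it needs $\Theta(L^{3/2})$ times as many words to reach the same precision. We then find the exact asymptotic performance of the best algorithm that evaluates $n$ gradients at adaptively chosen points. Its anchors are too long by a factor $\sqrt{1+\Theta(L^3/n)}$. To recover a fixed fraction of the shortest anchor, $\Theta(L^3\log d)$ gradients are necessary and sufficient. Averaging gradients over complementary random halves of the document is asymptotically optimal within a factor of two in $n$.

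## 1 INTRODUCTION

Anchors (Ribeiro et al., 2018) explains a text prediction by a short list of words. As long as these words are kept, deleting the others at random rarely changes the prediction. Searching for such a list is expensive, so a formula for it would be valuable.

Lopardo et al. (2023) give one for linear classifiers on TF-IDF features, using a Gaussian approximation of the precision. Words enter the anchor in decreasing order of coefficient times inverse document frequency (IDF). For neural networks, they replace the coefficients by the gradient at the document and observe substantial agreement with Anchors. They propose this *gradient rule* as a faster explainer and conjecture that it applies to all differentiable classifiers.

A single gradient can be fooled by modifying the model near the document, but that says little about networks that nobody has tampered with. We therefore ask whether the rule holds for a *typical* network and, if it does not, how many gradients are needed to repair it.

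Section 2 sets up the problem, and Section 3 identifies the shortest anchor of a wide random network. Section 4 gives the lower bound and the algorithms that match it. We conclude in Section 5.

**Contributions.** Our results concern exhaustive Anchors with the default deletion sampling, applied to the infinite-width limit of a randomly initialized ReLU network. In this setting:

- we find the length of the shortest anchor and all but a vanishing fraction of its words (Propositions 1 and 2);
- we prove a lower bound for every adaptive algorithm using $n$ gradients, and show that it is attained, leading constant included (Theorem 1 and Proposition 3);
- we evaluate this bound up to absolute constants for every depth and every budget (Theorem 2);
- we deduce that the gradient conjecture fails already with one hidden layer, and that the number of gradients needed is $\Theta(L^3\log d)$ (Corollaries 1 and 2).

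Complete proofs are in the Appendix.

**Related work.** Subercaseaux et al. (2025) prove that sorting is exactly optimal for linear models under uniform perturbations. For neural networks, finding shortest probabilistic explanations is computationally hard in the worst case (Wäldchen et al., 2021; Bassan et al., 2025). Bilodeau et al. (2024) construct models on which popular attributions are uninformative. Our bounds differ in that they hold for typical networks, cover all algorithms with a given number of gradient evaluations, and are tight. We know of no earlier result of this kind for anchors.

The closest work on random networks is De Palma et al. (2019). They show by a first-moment argument that order $\sqrt{d/\log d}$ bit flips are needed to change a prediction. The same scale appears here, but we must control the distribution of the output on every subcube defined by a short anchor. Balduzzi et al. (2017) observed that gradients decorrelate with depth. The kernel asymptotics we need are standard (see Hayou et al., 2019).

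Several tools are borrowed. Conditioning a Gaussian function on adaptive gradient queries, and splitting off the span of the queries, follows work such as Benning and Döring (2026). Representing a band of the sphere by a point inside the ball comes from spin glass theory (Subag, 2018). Our rank argument is a tensor form of an inequality of Vybíral (2020), which Hinrichs et al. (2021) use for quadrature lower bounds. The overlap formula is the Gaussian tail dependence of Hüsler and Reiss (1989). The practical algorithm combines gradient averaging (Smilkov et al., 2017) with paired sampling (Covert and Lee, 2021).

## 2 ANCHORS FOR WIDE NETWORKS

### 2.1 Setting and notation

The document $\xi$ consists of $d$ distinct words with the same IDF, and we take these words as the dictionary. Deleting words gives a vector $x\in\{0,1\}^d$, with $\xi=\mathbf 1$. The TF-IDF vector of $x$, normalized or not, is a positive multiple of $x$.

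Consider a fully connected ReLU network with $L\ge1$ hidden layers, independent Gaussian weights and no biases. As the widths grow, its suitably scaled output converges to the centered Gaussian process $h$ on $\mathbb R^d$ with

$$\mathbb E[h(y)h(y')]=\|y\|\|y'\|\,\kappa\Big(\frac{y\cdot y'}{\|y\|\|y'\|}\Big),$$

where

$$\kappa=\kappa_1^{\circ L},\qquad \kappa_1(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi}$$

(Cho and Saul, 2009; Matthews et al., 2018). **We take this process as the model** and explain the classifier $f(x)=\mathbf 1_{h(x)>0}$. The function $h$ is positively homogeneous, so the TF-IDF scaling does not affect $f$. It is continuously differentiable away from the origin (Section B.2).

Throughout, we write

$$K=\kappa',\qquad e=\mathbf 1/\sqrt d,\qquad r=1/\sqrt2,\qquad m=re .$$

The standard Gaussian distribution function is $\Phi$, and $\overline\Phi=1-\Phi$. The orthogonal projection onto $V$ is $P_V$. For $X\in\mathbb R^d$, we set $X(A)=\sum_{j\in A}X_j$, and $T_k(X)$ is the set of indices of the $k$ largest coordinates. Unless stated otherwise, $d\to\infty$ with $L$ fixed.

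### 2.2 Precision and exhaustive Anchors

For $A\subseteq[d]$, let $x_j=1$ on $A$, and let the other coordinates be independent fair bits. This is the default sampling of Anchors (Lopardo et al., 2023, Proposition 1). The *precision* of $A$ is $\mathrm{Prec}(A)=\mathbb P_x(h(x)>0)$, with the network held fixed.

Fix $\varepsilon\in(0,1/2)$ and call $A$ *valid* if $\mathrm{Prec}(A)\ge1-\varepsilon$. Exhaustive Anchors returns a shortest valid set $A^\star$. Our results hold however ties are broken. We condition on the event

$$\mathcal H=\{f(\xi)=1,\ \mathrm{Prec}(\emptyset)<1-\varepsilon\},$$

which says that the prediction is positive and that some words are needed to secure it. Its probability has a positive limit.

### 2.3 Gradient-based explainers

**Definition 1 (Explainer).** An *$n$-query explainer* is a possibly randomized algorithm that adaptively chooses nonzero points $y_1,\dots,y_n\in\mathbb R^d$, observes $h(y_i)$ and $\nabla h(y_i)$ exactly, and outputs a ranking of the words. Let $B_\ell$ be the first $\ell$ words of this ranking. The *length ratio* and the *overlap* are

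$$\mathrm{Len}=\frac{\min\{\ell: B_\ell\text{ is valid}\}}{|A^\star|},\qquad \mathrm{Ov}=\frac{|A^\star\cap B_{|A^\star|}|}{|A^\star|}.$$

Queries need not be documents, and computation is unlimited. An algorithm that outputs a set is covered by ranking that set first. The Jaccard index used by Lopardo et al. equals $\mathrm{Ov}/(2-\mathrm{Ov})$. Since the IDFs are equal, their gradient rule is the one-query explainer that sorts $\nabla h(\xi)$.

## 3 EXHAUSTIVE ANCHORS ON WIDE NETWORKS

The power series of $\kappa$ has nonnegative coefficients. Hence there is a centered Gaussian process $G$ on the closed unit ball with covariance $\kappa(q\cdot q')$, and it is smooth in the interior. We realize the network as $h(y)=\|y\|G(y/\|y\|)$, with $h(0)=0$.

Queries reveal $G$ only on the sphere. The normalized perturbed documents, however, have their barycenter near the interior point $m$. With an independent $\zeta\sim\mathcal N(0,1)$, define the *hidden weights*

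$$g=\frac{P_{e^\perp}\nabla G(m)}{\sqrt{K(1/2)}}+\zeta e .$$

Then $g\sim\mathcal N(0,I_d)$, independently of $(G(e),G(m))$, by Lemma 2. Set

$$\sigma=\sqrt{1-\kappa(1/2)},\qquad \gamma=\frac{\sqrt{K(1/2)/2}}{\sigma},\qquad \Delta=\frac{\Phi^{-1}(1-\varepsilon)-G(m)/\sigma}{\gamma}.$$

**Proposition 1 (Precision of a wide network).** *There is a constant $C_L$ such that, with probability tending to one, all sets $A$ with $|A|\le\sqrt d$ satisfy*

$$\Big|\mathrm{Prec}(A)-\Phi\Big(\frac{G(m)}\sigma+\gamma\frac{g(A)}{\sqrt d}\Big)\Big|\le C_L\,d^{-1/9}.$$

The network need not be close to linear on the perturbed documents. Its nonlinear part acts as noise whose law is nearly the same for all short anchors. The proof is in Section A.1.

**Proposition 2 (Shortest anchor).** *Let $k=\lceil\Delta\sqrt{d/\log d}\,\rceil$. Conditionally on $\mathcal H$,*

$$|A^\star|=(1+o_P(1))\,k\qquad\text{and}\qquad |A^\star\,\triangle\, T_k(g)|=o_P(k).$$

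Thus **the shortest anchor does follow a gradient, but the gradient is taken at a point that no query can reach.** The proof is in Section A.2.

## 4 LIMITS OF GRADIENT-BASED EXPLAINERS

### 4.1 An exact lower bound

A *design* consists of unit vectors $u_1,\dots,u_n$ and real weights $w_1,\dots,w_n$ such that $Q=\sum_{i,j}w_iw_jK(u_i\cdot u_j)>0$. Its *correlation* is

$$\rho(u,w)=\frac{\sum_i w_iK(u_i\cdot m)}{\sqrt{K(1/2)\,Q}} .$$

Let $\rho_n$ be the supremum over designs. For $d>n$ it depends only on $n$ and $L$. Since $|K(u\cdot m)|\le K(r)$, we have

$$\rho_n\ge\rho_1=K(r)/\sqrt{K(1/2)}>0.$$

Finally, put

$$\Lambda_d(\rho)=2\,\overline\Phi\Big(\sqrt{\tfrac{1-\rho}{1+\rho}\log d}\Big).$$

**Theorem 1 (Lower bound for adaptive explainers).** *Let $1\le n=n(d)\le d^{1/4}$. Conditionally on $\mathcal H$, every sequence of $n$-query explainers satisfies*

$$\mathrm{Len}\ge\frac1{\rho_n}-o_P(1)\qquad\text{and}\qquad\mathbb E[\mathrm{Ov}\mid\mathcal H]\le\Lambda_d(\rho_n)+o(1).$$

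**Proposition 3 (Performance of a design).** *Consider deterministic designs with $n\le d^{1/4}$, $Q=1$, and positive correlation $\rho$ bounded away from zero. Let $V=\mathrm{span}(e,u_1,\dots,u_n)$, and let the score vector $S$ satisfy*

$$P_{V^\perp}S=P_{V^\perp}\sum_iw_i\nabla h(u_i),\qquad\|P_VS\|=O_P(d^{1/8}).$$

*Conditionally on $\mathcal H$, sorting $S$ gives $\mathrm{Len}=1/\rho+o_P(1)$ and $\mathrm{Ov}=\Lambda_d(\rho)+o_P(1)$. In particular, one nonadaptive explainer attains both bounds of Theorem 1.*

So **neither adaptivity nor nonlinear processing improves on a weighted sum of gradients.** These two results are proved in Sections A.3 and A.4.

### 4.2 The cost of depth

It remains to evaluate $\rho_n$. The difficulty is that a design may use nearby points with huge weights of opposite signs, as finite differences do.

**Theorem 2 (Optimal correlation).** *Let $\nu_n=\rho_n^{-2}-1$. There are absolute constants $c,C>0$ such that, for all $L,n\ge1$,*

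$$c\,\frac{L^3}n\le\nu_n\le C\,\frac{L^3}n .$$

*Moreover, let $W=\big(1+K(0)-2K(1/2)\big)/K(1/2)$. For fixed $L$,*

$$\frac W2\le\liminf_{n\to\infty}n\nu_n\le\limsup_{n\to\infty}n\nu_n\le W.$$

In particular, **the best possible length ratio is $\sqrt{1+\Theta(L^3/n)}$.** The proof is in Section A.5.

### 4.3 Consequences for the gradient rule

**Corollary 1 (The gradient conjecture fails).** *For every $L\ge1$, conditionally on $\mathcal H$, the gradient rule satisfies*

$$\mathrm{Ov}\to0\qquad\text{and}\qquad\mathrm{Len}\to\frac{\sqrt{K(1/2)}}{K(1/\sqrt2)}$$

*in probability. The second limit equals $\sqrt{32/27}$ for $L=1$ and grows as $\Theta(L^{3/2})$. No one-query explainer has a smaller limiting length ratio.*

With one hidden layer, the rule therefore gives an anchor only 9% too long, while missing almost every word of the shortest one. The same conclusions hold for gradient times input and for integrated gradients from the zero baseline, because $\nabla h$ is constant along the ray through $\xi$.

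The overlap decays slowly. For $L=1$, we have $\Lambda_{100}(\rho_1)\approx0.66$, which corresponds to a Jaccard index of about $0.49$. Substantial agreement on short documents is thus compatible with the corollary.

For even $n$, define the *paired explainer* as follows. It draws $n/2$ independent uniform vectors $x\in\{0,1\}^d$, evaluates the gradient at each $x$ and at its complement $\mathbf 1-x$, and sorts the average.

**Corollary 2 (Number of gradients).** *Conditionally on $\mathcal H$:*

1. *If $n=o(\log d)$, every $n$-query explainer has $\mathrm{Ov}\to0$ in probability.*
2. *If $n\sim\alpha L^3\log d$ with $\alpha>0$, the best expected overlap lies between $2\overline\Phi(\frac12\sqrt{C/\alpha})-o(1)$ and $2\overline\Phi(\frac12\sqrt{c/\alpha})+o(1)$.*
3. *For $n\le d^{1/4}$, the paired explainer has the length ratio and overlap given by Proposition 3 with $\rho=(1+W/n)^{-1/2}$.*

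Hence **$\Theta(L^3\log d)$ gradients are necessary and sufficient to recover any fixed fraction in $(0,1)$ of the shortest anchor.** For large budgets, the paired explainer uses at most $2+o(1)$ times as many gradients as the best design with the same correlation. Both corollaries are proved in Section A.6.

## 5 CONCLUSION

The sorting principle of Lopardo et al. extends asymptotically to wide random ReLU networks, but the weights to be sorted are not given by the gradient at any input. We have determined how well they can be recovered from $n$ gradients.

The analysis takes the width to infinity first and then the document length, at fixed depth. It gives no finite-width rate and makes no claim about trained networks. In the experiments of Lopardo et al., agreement does not deteriorate with depth, which suggests that training matters. By our results, a proof of the gradient rule for trained networks must use more than differentiability and the architecture.

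# Appendix

**Organization of the Appendix.** Section A proves the results in the order in which they were stated. It relies on four lemmas, which are proved independently in Section B. Implicit constants may depend on $L$ and $\varepsilon$, except where the dependence on $L$ is displayed.

## A PROOFS

### A.1 Proof of Proposition 1: Precision of a wide network

Fix $A$ with $|A|\le\sqrt d$. Let $z=\sqrt{2/d}\,x$ be a rescaled perturbed document, and let $z'$ be an independent copy. Write

$$m_A=\mathbb E_z z=m+\frac{\mathbf 1_A}{\sqrt{2d}},\qquad M_A=\mathbb E_zh(z),\qquad R_A(z)=h(z)-M_A .$$

There are at most $(d+1)^{\sqrt d}$ such sets, and all estimates below are uniform over them.

**Step 1: linearizing the covariance.** Let $\Psi(a,a',t)=\sqrt{aa'}\,\kappa(t/\sqrt{aa'})$ for $a,a'\in[0,2]$ and $|t|\le\sqrt{aa'}$, with $\Psi=0$ when $aa'=0$. This function is bounded, and it is smooth near $p_0=(1,1,\frac12)$. Therefore, on its whole domain,

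$$\Psi(a,a',t)=\kappa(\tfrac12)+\beta(a+a'-2)+K(\tfrac12)(t-\tfrac12)+O\big(\|(a,a',t)-p_0\|^2\big)\tag{1}$$

for a constant $\beta$. Consider the three points

$$p_1=(\|z\|^2,\|z'\|^2,z\cdot z'),\qquad p_2=(\|z\|^2,1,z\cdot m_A),\qquad p_3=(1,1,\|m_A\|^2).$$

Their random coordinates are averages of $d$ independent bounded variables. We have $\mathbb E\|z\|^2=1+|A|/d$, and the three last coordinates all have mean $\frac12+\frac{3|A|}{2d}$. Consequently,

$$\mathbb E\|p_i-p_0\|^4=O(d^{-2}),\qquad i=1,2,3.\tag{2}$$

**Step 2: the mean.** We have

$$\mathrm{Var}(M_A-G(m_A))=\mathbb E[\Psi(p_1)-2\Psi(p_2)+\Psi(p_3)].$$

The affine terms of (1) cancel in this expectation, so it is $O(1/d)$ by (2).

Let $\delta=m_A-m$, so that $\|\delta\|^4=O(1/d)$. For $s\in[0,1]$, the variance of $\frac{d^2}{ds^2}G(m+s\delta)$ is

$$\partial_s^2\partial_{s'}^2\,\kappa\big((m+s\delta)\cdot(m+s'\delta)\big)\big|_{s'=s}=O(\|\delta\|^4).$$

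By Taylor's formula, the centered Gaussian variable $M_A-G(m)-\nabla G(m)\cdot\delta$ thus has variance $O(1/d)$.

The vector $\nabla G(m)-\sqrt{K(1/2)}\,g$ is an $O_P(1)$ multiple of $e$, and $e\cdot\delta=O(d^{-1/2})$. A union bound over $A$ now gives

$$\max_A\Big|M_A-G(m)-\sigma\gamma\frac{g(A)}{\sqrt d}\Big|=O_P\big(d^{-1/4}\sqrt{\log d}\big).\tag{3}$$

**Step 3: the covariance of the fluctuations.** View $R_A$ as a Gaussian vector in the finite-dimensional space $L^2(\mathbb P_z)$. It is orthogonal to constants. Let $\psi$ have mean zero and norm one. By (1), (2) and Cauchy–Schwarz,

$$\mathrm{Var}\big(\mathbb E_z[\psi R_A]\big)=\mathbb E[\psi(z)\psi(z')\Psi(p_1)]=K(\tfrac12)\,\|\mathbb E_z[\psi(z)z]\|^2+O(1/d).$$

The functions $2x_j-1$, $j\notin A$, are orthonormal, so Bessel's inequality gives $\|\mathbb E_z[\psi(z)z]\|^2\le1/(2d)$. Hence the covariance operator of $R_A$ has norm $O(1/d)$.

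Next, let $\sigma_z^2=\mathrm{Var}(R_A(z))=\|z\|^2-2\mathbb E_{z'}\Psi(p_1)+\mathbb E\Psi(p_1)$. By (1) and (2),

$$\mathbb E_z|\sigma_z-\sigma|\le\sigma^{-1}\mathbb E_z|\sigma_z^2-\sigma^2|=O(d^{-1/2}).\tag{4}$$

**Step 4: the law of the fluctuations.** Let $\eta=d^{-1/8}$. Let $\chi_b$ equal $0$ below $b$, equal $1$ above $b+\eta$, and be affine in between. Put $F_{A,b}=\mathbb E_z\chi_b(R_A(z))$. By (4),

$$\mathbb EF_{A,b}=\overline\Phi(b/\sigma)+O(\eta+d^{-1/2}/\eta)=\overline\Phi(b/\sigma)+O(\eta).$$

As a function of $R_A\in L^2(\mathbb P_z)$, the quantity $F_{A,b}$ is $\eta^{-1}$-Lipschitz. Gaussian concentration and Step 3 give

$$\mathbb P\big(|F_{A,b}-\mathbb EF_{A,b}|>d^{-1/9}\big)\le2\exp(-c_L\,d\,\eta^2d^{-2/9})=2\exp(-c_L\,d^{19/36}).$$

Since $19/36>1/2$, we can take a union bound over all $A$ and all $b\in\eta\mathbb Z\cap[-d,d]$. By monotonicity in $b$, with probability tending to one,

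$$\max_A\sup_{b\in\mathbb R}\big|\mathbb P_z(R_A(z)>b)-\overline\Phi(b/\sigma)\big|=O(d^{-1/9}).$$

Take $b=-M_A$ and apply (3). ∎

### A.2 Proof of Proposition 2: Shortest anchor

By Proposition 1 with $A=\emptyset$, the event $\mathcal H$ differs with probability $o(1)$ from

$$\mathcal H_0=\{G(e)>0,\ \Delta>0\}.$$

The law of $(G(e),G(m))$ does not depend on $d$. These two variables are positively correlated and $\Phi^{-1}(1-\varepsilon)>0$, so $\mathbb P(\mathcal H_0)>0$.

All our conclusions concern convergence in probability or expectations of bounded variables. Here and below, we may therefore work on $\mathcal H_0\cap\{1/M\le\Delta\le M\}$ and let $M\to\infty$ afterwards. On this event $k\asymp\sqrt{d/\log d}$.

By Proposition 1, there is $\tau=O(d^{7/18})$ such that, with probability tending to one, every $A$ with $|A|\le\sqrt d$ satisfies

$$g(A)\ge\Delta\sqrt d+\tau\ \Longrightarrow\ A\text{ is valid}\ \Longrightarrow\ g(A)\ge\Delta\sqrt d-\tau.\tag{5}$$

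Apply Lemma 3 to $g$. Sets with fewer than $\sqrt d/\log d$ words have $g(A)=o(\sqrt d)$ and are invalid. For $\sqrt d/\log d\le\ell\le\sqrt d$, the largest value of $g(A)$ with $|A|=\ell$ is $(1+o(1))\ell\sqrt{\log d}$. So (5) gives $k^\star:=|A^\star|=(1+o(1))k$.

The set $T_{k^\star-1}(g)$ is invalid and $A^\star$ is valid. Hence

$$g(T_{k^\star}(g))-g(A^\star)\le2\tau+2\sqrt{\log d}\le d^{2/5}$$

for large $d$. Lemma 3(b) gives $|A^\star\triangle T_{k^\star}(g)|=o(k)$. Replacing $k^\star$ by $k$ changes $o(k)$ words. ∎

### A.3 Proof of Theorem 1: Lower bound for adaptive explainers

We reveal $G(e)$ and $G(m)$ to the explainer for free. Let $\mathcal F_0$ be generated by these values and the random seed, and let $\mathcal F_i$ also contain the first $i$ answers. By homogeneity and Euler's identity, the $i$-th answer is equivalent to $\nabla h(u_i)$, where $u_i=y_i/\|y_i\|$.

**Step 1: few words are exposed.** The point $u_i$ is $\mathcal F_{i-1}$-measurable. Given $\mathcal F_{i-1}$, the next answer is therefore a fixed linear observation of the process. By induction, the conditional law given $\mathcal F_i$ is the Gaussian law that would result if $u_1,\dots,u_i$ had been fixed in advance.

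Let $\hat g_{j,i}$ and $v_{j,i}$ be the conditional mean and variance of $g_j$ given $\mathcal F_i$. Then:

- $\hat g_{j,0}=0$ and $v_{j,0}=1$;
- $v_{j,i}$ depends only on $u_1,\dots,u_i$, so it is $\mathcal F_{i-1}$-measurable;
- given $\mathcal F_{i-1}$, the increment $\hat g_{j,i}-\hat g_{j,i-1}$ has law $\mathcal N(0,v_{j,i-1}-v_{j,i})$.

We omit the second index when $i=n$. With $V=\mathrm{span}(e,u_1,\dots,u_n)$, Lemma 2 gives

$$v_j\ge(1-\rho_n^2)\big(1-(P_V)_{jj}\big).$$

Set $s^2=(1-\rho_n^2)(1-1/\log d)$ and $\bar\rho=\sqrt{1-s^2}$. We have $s>0$ by Theorem 2, whose proof does not use the present one. Call $j$ *exposed* if $v_j<s^2$, and let $U$ be the set of unexposed words. An exposed word has $(P_V)_{jj}>1/\log d$. Since $\operatorname{tr}P_V\le n+1$, at most $(n+1)\log d$ words are exposed.

**Step 2: a comparison inequality.** Let $Z$ be an independent standard Gaussian. Let $\chi\ge0$ be a function of at most linear growth, possibly depending on $\mathcal F_0$. Define

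$$N_i=\mathbb E_Z\,\chi\Big(\hat g_{j,i}+\sqrt{v_{j,i}-s^2}\,Z\Big)\quad\text{if }v_{j,i}\ge s^2,$$

and $N_i=0$ otherwise. The three properties above give $\mathbb E[N_i\mid\mathcal F_{i-1}]=\mathbf 1_{v_{j,i}\ge s^2}N_{i-1}\le N_{i-1}$. Iterating and summing over $j$, we obtain

$$\mathbb E\Big[\sum_{j\in U}\mathbb E_Z\,\chi\Big(\hat g_j+\sqrt{v_j-s^2}\,Z\Big)\,\Big|\,\mathcal F_0\Big]\le d\,\mathbb E_Z\chi(\bar\rho Z).\tag{6}$$

**Step 3: length.** Take $\chi(y)=(y-\bar\rho\sqrt{\log d})_+$. By Jensen's inequality and (6),

$$\mathbb E\sum_{j\in U}\chi(\hat g_j)\le d\,\mathbb E\big(Z-\sqrt{\log d}\big)_+\le\frac{\sqrt d}{\log d}.$$

Let $\ell_1=\lceil k/\rho_1\rceil$. For all $\ell\le\ell_1$,

$$g(B_\ell)\le\ell\bar\rho\sqrt{\log d}+\sum_{j\in U}\chi(\hat g_j)+\sum_{j\in B_{\ell_1}}|g_j-\hat g_j|+(n+1)(\log d)\max_j|g_j| .$$

The set $B_{\ell_1}$ is $\mathcal F_n$-measurable, so the second sum has conditional expectation at most $\ell_1=o(\sqrt d)$. Each of the last three terms is therefore $o_P(\sqrt d)$.

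By (5), a valid prefix of length $\ell\le\ell_1$ must have $\ell\ge(1-o_P(1))k/\bar\rho$. Longer prefixes have $\ell\ge k/\rho_n$. Since $\bar\rho=\rho_n+o(1)$, Proposition 2 gives the first claim.

**Step 4: overlap.** Define the $\mathcal F_0$-measurable threshold $t$ by $d\,\overline\Phi(t)=k$. By Proposition 2, Lemma 3(a) and Step 1,

$$\mathrm{Ov}=\frac1k\,\#\{j\in B_k\cap U:g_j>t\}+o_P(1).\tag{7}$$

Take

$$\theta=\overline\Phi\Big(\frac{t-\bar\rho t}s\Big),\qquad\chi(y)=\Big(\overline\Phi\Big(\frac{t-y}s\Big)-\theta\Big)_+ .$$

For $j\in U$, split the conditional variance as $(v_j-s^2)+s^2$. This gives

$$\mathbb P(g_j>t\mid\mathcal F_n)\le\theta+\mathbb E_Z\,\chi\Big(\hat g_j+\sqrt{v_j-s^2}\,Z\Big).$$

Note that $\chi(\bar\rho Z)>0$ exactly when $Z>t$. By (6), the conditional expectation of the count in (7) given $\mathcal F_0$ is at most

$$\theta k+d\,\mathbb E_Z\chi(\bar\rho Z)=d\,\mathbb E_Z\Big[\mathbf 1_{Z>t}\,\overline\Phi\Big(\frac{t-\bar\rho Z}s\Big)\Big]=k\,\lambda(\bar\rho,t),$$

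with $\lambda$ as in Lemma 4. Finally, $t^2\sim\log d$ and

$$\frac{1-\bar\rho}{1+\bar\rho}=\frac{s^2}{(1+\bar\rho)^2}\sim\frac{1-\rho_n}{1+\rho_n}.$$

Lemma 4 gives $\lambda(\bar\rho,t)=\Lambda_d(\rho_n)+o(1)$. The error term in (7) is bounded, so its expectation tends to zero. ∎

### A.4 Proof of Proposition 3: Performance of a design

Let $\zeta_1,\zeta_2$ be standard Gaussian vectors in $V$, independent of each other and of everything else. Set

$$Y=P_{V^\perp}S+\zeta_1,\qquad g'=P_{V^\perp}g+\rho\zeta_1+\sqrt{1-\rho^2}\,\zeta_2 .$$

By Lemma 2, the pairs $(Y_j,g'_j)$ are i.i.d. standard Gaussian pairs with correlation $\rho$, independent of $(G(e),G(m))$.

Both $\|Y-S\|$ and $\|g'-g\|$ are $O_P(d^{1/8})$. These perturbations change any sum of at most $\sqrt d$ coordinates by $O_P(d^{3/8})$. Since $3/8<2/5$, Lemma 3(b) gives, uniformly for $\sqrt d/\log d\le\ell\le\sqrt d$,

$$|T_\ell(S)\triangle T_\ell(Y)|+|T_\ell(g)\triangle T_\ell(g')|=o_P(\ell).\tag{8}$$

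The vector $g'-\rho Y$ is independent of $Y$. Kolmogorov's maximal inequality shows that its sums over $T_\ell(Y)$, $\ell\le\sqrt d$, are uniformly $O_P(d^{1/4})$. Together with (8) and Lemma 3, this gives

$$g(T_\ell(S))=(\rho+o_P(1))\,\ell\sqrt{\log d}$$

uniformly in the range of (8). Shorter prefixes are invalid, as shown in Section A.2. By (5), the first valid prefix has length $(1+o_P(1))k/\rho$.

Let $t$ be as in Section A.3. By Proposition 2, (8) and Lemma 3(a),

$$\mathrm{Ov}=\frac1k\,\#\{j:Y_j>t,\ g'_j>t\}+o_P(1).$$

Given $(G(e),G(m))$, this count is binomial with mean $k\lambda(\rho,t)$ and variance at most $k$. Lemma 4 gives the overlap formula.

To attain Theorem 1, choose a design with $1-\rho\le(1+1/d)(1-\rho_n)$, rescale it so that $Q=1$, and take $P_VS=0$. ∎

### A.5 Proof of Theorem 2: Optimal correlation

Write $K(t)=\sum_pb_pt^p$, as in Lemma 1.

**Step 1: upper bounds.** Let $o_1,\dots,o_n$ be orthonormal vectors orthogonal to $e$, and use the weights $1/n$. The points $m+ro_i$ have inner product $1/2$ with $m$ and with each other. By Lemma 1(b),

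$$\nu_n\le\frac{1-K(1/2)}{nK(1/2)}\le\frac{CL^3}n .$$

For even $n$, use instead the points $m\pm ro_i$ with $i\le n/2$. The two points of each pair are orthogonal, and the other inner products are unchanged. Then $Q=K(1/2)(1+W/n)$, so $\nu_n\le W/n$. Since $\nu_n$ is nonincreasing, $\limsup n\nu_n\le W$.

**Step 2: a rank inequality.** Take any design with $\rho>0$, and rescale it so that $\sum_iw_iK(u_i\cdot m)=K(1/2)$. Define

$$a_i=u_i\cdot e,\qquad\mu_q=\sum_iw_ia_i^q,\qquad D_p=\sum_iw_iu_i^{\otimes p}-m^{\otimes p},\qquad\mathcal E=\sum_pb_p\|D_p\|^2 .$$

The normalization and an expansion of the squares give

$$\sum_qb_qr^q\mu_q=K(\tfrac12),\qquad\mathcal E=Q-K(\tfrac12)=K(\tfrac12)(\rho^{-2}-1).\tag{9}$$

Since $\langle D_p,e^{\otimes p}\rangle=\mu_p-r^p$, we also have

$$\sum_pb_p(\mu_p-r^p)^2\le\mathcal E.\tag{10}$$

Let $p=q+2l$. Contracting $D_p$ with $e^{\otimes q}$ does not increase its norm. The result can be viewed as the symmetric matrix

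$$\sum_iw_ia_i^q\,u_i^{\otimes l}(u_i^{\otimes l})^\top-r^pe^{\otimes l}(e^{\otimes l})^\top .$$

This matrix has rank at most $n+1$ and trace $\mu_q-r^p$. Every symmetric matrix $X$ satisfies $(\operatorname{tr}X)^2\le\operatorname{rank}(X)\|X\|_F^2$. Setting $\delta^2=(n+1)\mathcal E$, we conclude that for every $q$,

$$\sum_{p\ge q,\ p\equiv q\ (\mathrm{mod}\ 2)}b_p(\mu_q-r^p)^2\le\delta^2.\tag{11}$$

**Step 3: a lower bound uniform in depth.** By (9) and Lemma 1(b), it suffices to bound $\delta$ below by an absolute constant. Implicit constants in this step are absolute.

Let $q_0=\lceil20\log L\rceil$. Then $r^{q_0}\le L^{-6}$, and Lemma 1(b) gives

$$\sum_{p\le q_0}b_p\le\exp(q_0/20)\,K\big(\exp(-1/20)\big)=O(L^{-2}).$$

The even coefficients sum to $1/2$, and so do the odd ones. For large $L$, each parity therefore has mass at least $1/4$ above $q_0$. So (11) implies $|\mu_q|\le2\delta+L^{-6}$ for all $q\le q_0$.

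By (10) and Cauchy–Schwarz, $\sum_qb_q|\mu_q|\le1+\delta$. Splitting the first identity of (9) at $q_0$ now yields

$$K(\tfrac12)\le(2\delta+L^{-6})K(r)+L^{-6}(1+\delta).$$

Both $K(1/2)$ and $K(r)$ are of order $L^{-3}$. Hence $\delta$ is bounded below for all $L\ge L_0$, where $L_0$ is absolute.

For each of the finitely many $L<L_0$, apply (11) with $q=1$:

$$\delta^2\ge b_1(\mu_1-r)^2+b_3(\mu_1-r^3)^2\ge\frac{\min(b_1,b_3)}{16}>0.$$

**Step 4: the constant at fixed depth.** Choose designs with $\mathcal E=(1+o(1))K(1/2)\nu_n$ as $n\to\infty$. Then $\mathcal E\to0$, and (10) gives $\mu_q\to r^q$ whenever $b_q>0$.

Write $u_i=a_ie+\tilde u_i$, and split each tensor factor along $\mathbb Re\oplus e^\perp$. Keep only the components with a positive even number $j$ of factors in $e^\perp$. The rank inequality gives

$$\|D_p\|^2\ge\sum_{\substack{2\le j\le p\\ j\text{ even}}}\binom pj\Big\|\sum_iw_ia_i^{p-j}\tilde u_i^{\otimes j}\Big\|^2\ge\frac1n\sum_{\substack{2\le j\le p\\ j\text{ even}}}\binom pj\Big(\sum_iw_ia_i^{p-j}(1-a_i^2)^{j/2}\Big)^2 .$$

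The last inner sum is a fixed linear combination of the moments $\mu_q$ with $q\le p$ and $q\equiv p\pmod 2$. If $b_p>0$, all these moments converge, by Lemma 1(a). The inner sum then tends to $r^{p-j}(1-r^2)^{j/2}=r^p$. By Fatou's lemma,

$$\liminf_{n\to\infty} n\mathcal E\ge\sum_{p\ge1}b_p\,2^{-p}(2^{p-1}-1)=\frac{1+K(0)}2-K(\tfrac12).$$

Dividing by $K(1/2)$ gives $\liminf n\nu_n\ge W/2$. ∎

### A.6 Proofs of Corollaries 1 and 2

**Corollary 1.** Apply Proposition 3 with $u_1=e$, $w_1=1$ and $S=\nabla h(e)$. Here $\|P_VS\|=|h(e)|=O_P(1)$. The correlation is $\rho_1$, which is less than $1$ by Theorem 2, so $\Lambda_d(\rho_1)\to0$.

For $L=1$, we have $K(1/2)=2/3$ and $K(r)=3/4$, so $\rho_1^2=27/32$. Lemma 1(b) gives $1/\rho_1\asymp L^{3/2}$. Optimality among one-query explainers is Theorem 1. ∎

**Corollary 2.** Parts 1 and 2 follow from Theorems 1 and 2, Proposition 3, and the identity

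$$\frac{1-\rho_n}{1+\rho_n}=\frac{\nu_n}{(1+\sqrt{1+\nu_n})^2}.$$

For part 3, condition on the sampled documents, which are independent of $h$, and normalize them to unit vectors $u_i$. Complementary documents are orthogonal. By Hoeffding's inequality, with probability tending to one, every $u_i\cdot m$ and every other $u_i\cdot u_j$ with $i\ne j$ equals $\frac12+O(\sqrt{\log d/d})$. As in Step 1 of Section A.5,

$$\rho^{-2}-1=\frac Wn+O\big(\sqrt{\log d/d}\big)\sim\frac Wn .$$

Here $W>0$ because $K$ is strictly convex on $[0,1]$.

Each $\nabla h(u_i)$ is standard Gaussian by (12). The projection of their average onto $V$ therefore has norm $O_P(\sqrt{n+1})$. Since $Q$ is bounded away from zero, Proposition 3 applies after rescaling. By Lemma 4, we may replace $\rho$ by $(1+W/n)^{-1/2}$. ∎

## B TECHNICAL RESULTS

### B.1 The ReLU kernel

**Lemma 1 (Coefficients and decay).**

*(a) The power series of $\kappa$ and of $K(t)=\sum_pb_pt^p$ have nonnegative coefficients. Moreover, $\kappa(1)=K(1)=1$ and $K(-1)=0$. If $L\ge2$, all $b_p$ are positive. If $L=1$, then $b_p>0$ exactly when $p$ is zero or odd.*

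*(b) For fixed $t\in(0,1)$, we have $K(t)\asymp L^{-3}$, with constants depending only on $t$.*

*Proof.* We have $\kappa_1(0)=1/\pi$, $\kappa_1(1)=1$ and $\kappa_1'(t)=\frac12+\frac1\pi\arcsin t$. The chain rule gives

$$K(t)=\prod_{l=0}^{L-1}\kappa_1'\big(\kappa_1^{\circ l}(t)\big).$$

All factors have nonnegative coefficients, and those with $l\ge1$ have positive constant and linear coefficients. This proves (a).

For (b), write $\kappa_1^{\circ l}(t)=\cos\theta_l$. Then

$$\cos\theta_{l+1}-\cos\theta_l=\frac{\sin\theta_l-\theta_l\cos\theta_l}\pi>0,$$

so $\theta_l\downarrow0$. Expanding at zero gives $\theta_{l+1}=\theta_l-\theta_l^2/(3\pi)+O(\theta_l^3)$, that is,

$$\theta_{l+1}^{-1}=\theta_l^{-1}+\frac1{3\pi}+O(\theta_l).$$

It follows first that $\theta_l\sim3\pi/l$, and then that $\theta_l=3\pi/l+O(l^{-2}\log l)$. Therefore

$$\log K(t)=\sum_{l<L}\log(1-\theta_l/\pi)=-3\log L+O(1).\qquad∎$$

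### B.2 Gradient covariances

Let $u,u'$ be unit vectors and $t=u\cdot u'$. Differentiating the covariance functions gives

$$\begin{aligned}
\mathrm{Cov}(\nabla h(u),\nabla h(u'))&=K(t)I+(\kappa(t)-tK(t))\,uu'^\top+K'(t)(u'-tu)(u-tu')^\top,\\
\mathrm{Cov}(\nabla h(u),\nabla G(m))&=K(u\cdot m)I+K'(u\cdot m)\big(m-(u\cdot m)u\big)u^\top,\\
\mathrm{Cov}(\nabla G(m),\nabla G(m))&=K(\tfrac12)I+K'(\tfrac12)\,mm^\top.
\end{aligned}\tag{12}$$

The product formula for $K$ shows that $K'(t)=O((1-t^2)^{-1/2})$. The last term of the first line is thus $O(\sqrt{1-t^2})$, and it extends by zero to $t=\pm1$. For fixed $d$, the mean-square gradient therefore satisfies $\mathbb E\|\nabla h(u)-\nabla h(u')\|^2=O(\|u-u'\|)$. Kolmogorov's criterion for Gaussian fields gives a $C^1$ version of $h$ away from the origin.

**Lemma 2 (Directions orthogonal to the queries).** *Fix unit vectors $u_1,\dots,u_n$, and let $V=\mathrm{span}(e,u_1,\dots,u_n)$. As $o$ ranges over an orthonormal basis of $V^\perp$, the vectors*

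$$\big(o\cdot g,\ o\cdot\nabla h(u_1),\dots,o\cdot\nabla h(u_n)\big)$$

*are i.i.d. They are independent of the family formed by $G(e)$, $G(m)$, $P_Vg$ and the $P_V\nabla h(u_i)$. Their covariances are*

$$\mathrm{Var}(o\cdot g)=1,\qquad\mathrm{Cov}(o\cdot g,\,o\cdot\nabla h(u_i))=\frac{K(u_i\cdot m)}{\sqrt{K(1/2)}},\qquad\mathrm{Cov}(o\cdot\nabla h(u_i),\,o\cdot\nabla h(u_j))=K(u_i\cdot u_j).$$

*In particular, $g\sim\mathcal N(0,I_d)$ is independent of $(G(e),G(m))$, and*

$$\mathrm{Cov}\big(g\mid G(e),G(m),\nabla h(u_1),\dots,\nabla h(u_n)\big)\succeq(1-\rho_n^2)P_{V^\perp}.$$

*Proof.* Each matrix in (12) is a multiple of the identity plus a matrix whose row and column spaces lie in $V$. The covariance of $G(e)$ or $G(m)$ with any of these gradients is a vector in $V$. Joint Gaussianity gives the independence claims and the covariances. The case $V=\mathbb Re$ gives the law of $g$.

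The largest correlation between $o\cdot g$ and a linear combination of the $o\cdot\nabla h(u_i)$ is at most $\rho_n$, by definition. So the conditional variance of $o\cdot g$ is at least $1-\rho_n^2$. By independence, the conditional covariance of $g$ is block diagonal with respect to $V$ and the directions $o$. ∎

### B.3 Gaussian extremes

**Lemma 3 (Stability of the top coordinates).** *Let $X\sim\mathcal N(0,I_d)$, and define $t_\ell$ by $d\,\overline\Phi(t_\ell)=\ell$. With probability tending to one, $\max_j|X_j|\le2\sqrt{\log d}$, and the following hold uniformly for $\sqrt d/\log d\le\ell\le\sqrt d$.*

*(a) $|T_\ell(X)\triangle\{j:X_j>t_\ell\}|=o(\ell)$ and $X(T_\ell(X))=(1+o(1))\,\ell\sqrt{\log d}$.*

*(b) If $|A|=\ell$ and $X(A)\ge X(T_\ell(X))-d^{2/5}$, then $|A\triangle T_\ell(X)|=o(\ell)$.*

*Proof.* The bound on the maximum follows from a union bound. Let $N(t)=\#\{j:X_j>t\}$ and $\eta=1/\log d$. Mills' ratio gives $t_\ell^2\sim\log d$, and

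$$\frac{\overline\Phi(t_\ell-a\eta)}{\overline\Phi(t_\ell)}=1+\frac{a+o(1)}{\sqrt{\log d}}\quad(a=1,2),\qquad\frac{\overline\Phi(t_\ell+1)}{\overline\Phi(t_\ell)}=\exp\big(-\Theta(\sqrt{\log d})\big).$$

At the thresholds $t_\ell-2\eta$, $t_\ell-\eta$, $t_\ell$ and $t_\ell+1$, the binomial variable $N(t)$ has mean $d^{1/2-o(1)}$. By Chernoff's bound and a union bound, with probability tending to one all these counts are within a factor $1\pm d^{-1/5}$ of their means. Thus

$$\ell\le N(t_\ell-\eta)\le N(t_\ell-2\eta)=(1+o(1))\ell,\qquad N(t_\ell)=(1+o(1))\ell,\qquad N(t_\ell+1)=o(\ell).$$

Together with the bound on the maximum, this proves (a).

For (b), every coordinate in $T_\ell(X)$ exceeds $t_\ell-\eta$. Each $j\in A$ with $X_j\le t_\ell-2\eta$ therefore contributes at least $\eta$ to $X(T_\ell(X))-X(A)$. It follows that

$$|A\setminus T_\ell(X)|\le d^{2/5}/\eta+N(t_\ell-2\eta)-\ell=o(\ell).\qquad∎$$

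**Lemma 4 (Joint tails).** *Let $(X,Y)$ be a standard Gaussian pair with correlation $\rho\in[0,1)$, and set $\lambda(\rho,t)=\mathbb P(Y>t\mid X>t)$. If $t\sim\sqrt{\log d}$, then $\lambda(\rho,t)=\Lambda_d(\rho)+o(1)$ uniformly in $\rho$. Multiplying $(1-\rho)/(1+\rho)$ by $1+o(1)$ changes $\Lambda_d(\rho)$ by $o(1)$.*

*Proof.* By symmetry, $\mathbb P(X>t,Y>t)=2\,\mathbb P(t<X<Y)$. Conditioning on $X$ gives

$$\lambda(\rho,t)=2\,\mathbb E\Big[\overline\Phi\Big(X\sqrt{\tfrac{1-\rho}{1+\rho}}\Big)\,\Big|\,X>t\Big].$$

Given $X>t$, the ratio $X/\sqrt{\log d}$ tends to $1$ in probability. Both claims follow because $\sup_{a\ge0}|\overline\Phi(a(1+\delta))-\overline\Phi(a)|\to0$ as $\delta\to0$. ∎
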